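# THE PRICE OF NAMING AN OBSTRUCTION IN SAFE UPGRADE PLANNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A planner that finds no safe upgrade can report that fact alone, or it can also name harmful edits that block every route. We determine how many more noisy queries the second answer can require. On a graph with $n$ nodes and shared evidence labels, the worst-case ratio of the two optimal leading costs is $\Theta(\sqrt n)$, however many edges or labels are allowed. A gain quota that distinguishes $\omega$ levels of progress at a node raises it to $\Theta(\min\{n,\sqrt{n\omega}\})$. The upper bound rests on a new length–width inequality for directed graphs whose labels are opened at random. Without a quota, the ratio is the integrality gap of the distinct-label relaxation of Minimum Label $s$–$t$ Cut, so we determine that gap up to a constant factor. We also obtain a randomized polynomial-time $O(\sqrt n)$-approximation for that problem, allowing weights, directions and parallel edges. The best earlier worst-case ratios were $O(n^{2/3})$ and, on $m$ edges, $O(\sqrt m)$.

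## 1 INTRODUCTION

A failed upgrade search leaves its user with two needs. One is to know that stopping was justified. The other is to know which edits were responsible. Weak evidence against many edits can rule out every route without convicting any single edit, so the two needs can have different costs.

Anonymous (2027) studies upgrade planning in a known graph whose edges share unknown gain signs. Its procedure, Selective–Certify, attains the optimal leading query cost when a useful route exists. Otherwise it names a blocking set and verifies each member. That paper claims no optimality for this branch and notes that a test could pool evidence across labels. We ask what the choice to name a blocking set costs: **how much more evidence can it take to explain an abstention than to justify it?**

Each cost separately follows from established sequential-design theory (Chernoff, 1959; Degenne & Koolen, 2019). Explaining costs a minimum blocking set, and justifying costs a minimum fractional blocking set. Their ratio depends on how labels are arranged in the graph, which that theory does not address.

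The combinatorial literature leaves the ratio open too. A minimum blocking set without a quota is a Minimum Label $s$–$t$ Cut. This problem has an $O(\sqrt m)$-approximation (Zhang et al., 2011) and $O(n^{2/3})$-approximations on simple graphs (Tang & Zhang, 2012; Zhang, 2020). For the relaxation that arises here, Zhang & Tang (2019) prove an integrality gap of $\Omega(m^{1/3-\epsilon})$.

We show that the answer is $\Theta(\sqrt n)$ and determine how a quota changes it. The lower bound uses a small series–parallel graph with random labels. The main work is the upper bound, which must control the labels on a cut using only the number of nodes. We open labels at random, average the resulting distances, and cut a level set of that average. An entropy argument shows that such a cut is cheap. The same construction finds a blocking set in polynomial time.

## 2 TWO CONTRACTS FOR A NEGATIVE ANSWER

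**Routes and observations.** We use the global-access model of Anonymous (2027). A known directed acyclic multigraph has $n$ nodes, $m$ edges, a start $s$ and a terminal set $T$. Edge $e$ has a label $j(e)\in[p]$ and a known gain $g_e>0$, which it delivers if its label is positive. Label $j$ has an unknown mean $\theta_j\in\{-\gamma_j,+\gamma_j\}$, with $\gamma_j>0$ known. Each query of $j$ returns an independent $\mathcal N(\theta_j,\sigma^2)$ observation, with $\sigma$ known. Write $N$ for the total query count, and put

$$\ell=\log(1/\delta),\qquad c_j=\frac{\sigma^2}{2\gamma_j^2}.$$

A route is a path from $s$ to $T$. It is *eligible* if its gains sum to at least a quota $u\ge0$. We assume that some route is eligible. Let $U(P)$ be the set of distinct labels on $P$. The instance is *infeasible* if every eligible route contains a negative label. For a vector $x$ and a label set $K$, write $x(K)=\sum_{j\in K}x_j$.

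**Bare and witnessed abstention.** A policy must stop almost surely and be correct with probability at least $1-\delta$ on every sign assignment. It may return an eligible route, which is correct if all its labels are positive. Its other answer depends on the contract.

- Under the *bare* contract, it declares the instance infeasible.
- Under the *witnessed* contract, it also names a *blocking set*, meaning a label set that meets every eligible route. This answer is correct only if every named label is negative.

For infeasible $\theta$, define

$$\tau_\theta=\min\{c(K):K\text{ is a blocking set of negative labels}\},\tag{1}$$

$$\tau^*_\theta=\min\Big\{\sum_jc_jx_j:\ x\ge0,\ \ x_j=0\text{ if }\theta_j>0,\ \ x(U(P))\ge1\text{ for all eligible }P\Big\}.\tag{2}$$

Then $0<\tau^*_\theta\le\tau_\theta<\infty$.

**Proposition 1 (Leading costs of the two contracts).** *Fix an infeasible instance and let $\delta\downarrow0$. Every bare policy has $\mathbb E_\theta N\ge\tau^*_\theta\ell-O(1)$, and every witnessed policy has $\mathbb E_\theta N\ge\tau_\theta\ell-O(1)$. For each contract, one policy matches the bound within $O(\log\ell)$ on all infeasible sign assignments.*

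This proposition specializes known theory, and Appendix A proves it for completeness. We call $\tau_\theta/\tau^*_\theta$ the *price of a witness*.

**Worked example.** Take three two-edge routes with label sets $\{a,b\}$, $\{b,c\}$ and $\{c,a\}$. All labels are negative and have unit cost. A witness needs two labels and costs $2\ell$ to leading order. A bare policy can test all three at error level $\sqrt\delta$, for a cost of $3\ell/2$. If a positive route existed, two independent tests would both have to fail.

## 3 THE WORST-CASE PRICE OF A WITNESS

A quota matters through the progress it forces a planner to remember. Call two paths from $s$ to $v$ equivalent if the same continuations make them eligible routes. Discard the class with no eligible continuation. The *quota width* is the largest number of remaining classes at a node. It equals one when $u=0$, and it is at most $u+1$ when the gains and quota are integers.

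**Theorem 2 (Price of a witness).** *For integers $n\ge2$ and $\omega\ge1$, let $\Gamma(n,\omega)$ be the supremum of $\tau_\theta/\tau_\theta^*$ over infeasible instances with at most $n$ nodes and quota width at most $\omega$. Then*

$$\frac{1}{2560}\min\{n,\sqrt{n\omega}\}\ \le\ \Gamma(n,\omega)\ \le\ \min\{n,\,24\sqrt{n\omega}\}.\tag{3}$$

*For $u=0$, the worst-case price is $\Theta(\sqrt n)$ in terms of nodes and $\Theta(\sqrt m)$ in terms of edges. In this case the upper bound also holds for undirected and cyclic multigraphs. The lower bound holds on simple series–parallel graphs, directed or undirected, with unit costs and all labels negative.*

**Why counting edges stops at $n^{2/3}$.** Consider a simple graph with unit costs and all labels negative. Buying every label with $x_j\ge1/k$ costs at most $k\tau^*_\theta$ and leaves only routes longer than $k$. Some two consecutive breadth-first layers then contain $O(n/k)$ nodes and span $O(n^2/k^2)$ edges. Balancing the two costs gives $n^{2/3}$. To reach $\sqrt n$, we need a cut whose cost is linear in the number of nearby nodes.

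**Theorem 3 (Length–width inequality for random labels).** *Consider a labeled directed multigraph with $n$ nodes, all reachable from $s$. Cycles are allowed. Close each label $j$ independently with probability $e^{-\lambda_j}$, where $\lambda_j\in[0,\infty]$, and open it otherwise. Let $d(v)$ be the least number of closed edges on a path from $s$ to $v$. Put*

$$\bar d(v)=\mathbb E\,d(v),\qquad K_r=\{j(e):e=(v,w),\ \bar d(v)\le r<\bar d(w)\}.$$

*Then no $K_r$ contains a label with $\lambda_j=\infty$, and*

$$\int_0^\infty\lambda(K_r)\,dr\le36n.\tag{4}$$

*In particular, if $\bar d(t)>0$, some label set of $\lambda$-weight at most $36n/\bar d(t)$ meets every $s$–$t$ path.*

**Why averaging before cutting works.** Along an edge, $d$ rises by at most one, and it can rise only when the label is closed. The increments across a cut therefore reveal information about every label on it. However, increments are differences of node values, so a spanning forest determines all of them. This bounds their joint entropy in terms of nodes.

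An edge that rarely rises reveals little information. Its mean increment is also small, so its endpoints lie in a narrow window around the threshold $r$. Narrow windows contain few nodes on average. This makes the contributions of all scales summable, with no logarithmic loss. Appendix B gives the proof.

To derive Theorem 2, we first buy the labels with large $x_j$. We open each remaining negative label with probability proportional to $c_j$, capped at one, so that the open labels carry at most $1/2$ of $x$-weight in expectation. A route needs total weight one, so its expected number of closed edges is large. Theorem 3 then supplies a cheap cut.

**Where the price comes from.** Without sharing or a quota, the max-flow min-cut theorem gives $\tau_\theta=\tau_\theta^*$. Sharing alone produces the square root. A recursive diamond graph has $k^2$ edges, and all its routes and minimal cuts have $k$ edges. It can be labeled with $64k$ labels so that each route and cut sees at least $k/2$ of them. A bare answer then has bounded leading constant, while a witness costs at least $k/2$. Requiring a majority of several such graphs adds the factor $\sqrt\omega$ (Appendix C).

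**A consequence for contact networks.** Suppose a monotone network on $p$ variables conducts whenever at least $2p/3$ variables are on, and never when at most $p/3$ are on. Treat variables as negative unit-cost labels and unconditional wires as positive edges. Then $\tau_\theta\ge p/3$ and $\tau^*_\theta\le3$, so $n\ge(p/216)^2$. The classical length–width argument gives a quadratic bound on the number of contacts (Moore & Shannon, 1956). Here the bound holds for nodes, with any number of contacts.

## 4 FINDING A CHEAP WITNESS

Pruning a blocking set until it is inclusion-minimal gives no guarantee in terms of $n$. For example, follow one edge by $p-1$ parallel edges, all with distinct negative unit-cost labels. The parallel labels form a minimal blocking set, although one label suffices.

Program (2) is not directly available either, since separating its constraints is a minimum-label path problem. The following procedure avoids solving it. Its input is an infeasible sign assignment with $u=0$, such as the result of screening, and a guess $F$ of the fractional cost. A *sample* opens all positive labels and opens each negative label independently with probability $\min\{1,c_j/F\}$.

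> **Open–Sweep, guess $F$**
>
> Put $\eta=F/p$, and let $D$ contain the negative labels of cost at most $\eta$. Repeat for $8p$ rounds:
>
> 1. Delete edges with labels in $D$, and then nodes unreachable from $s$. If no terminal remains, record $D$ and stop.
> 2. Average $d$ over $\lceil n^3\log(16n)\rceil$ samples to obtain $\hat d$.
> 3. Consider each set $\{v:\hat d(v)\le r\}$ that contains $s$, contains no terminal, and has only negative labels on its outgoing edges. Record the union of those labels with $D$.
> 4. Draw a fresh sample and find a route with the fewest closed edges. Add each distinct closed label $j$ on it to $D$ independently with probability $\eta/c_j$.

**Theorem 4 (Polynomial-time witnesses).** *Let $u=0$ and let the costs be rational. Polynomially many runs of Open–Sweep, together with one fallback set, yield a blocking set of negative labels with expected cost at most $141\sqrt n\,\tau^*_\theta$. The total running time is polynomial. In particular, weighted Minimum Label $s$–$t$ Cut has a randomized $O(\sqrt n)$-approximation on directed and undirected multigraphs.*

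Appendix D gives the proof. Using this set in the verification stage of Appendix A gives witnessed abstention whose leading cost is within $141\sqrt n$ of the best bare policy.

**Relation to earlier ideas.** The pair (1)–(2) is a weighted case of certificate and fractional certificate complexity, whose separation is known for general Boolean functions (Aaronson, 2008; Gilmer et al., 2016). Our bound is in terms of the graph representing the function. Buying heavy labels before taking a cut is the outline of earlier label-cut algorithms (Tang & Zhang, 2012). Replacing an edge count by a node count through sampling recalls Karger et al. (1995), and Ghaffari et al. (2017) sample whole labels for global undirected connectivity. Step 4 uses the inverse-cost sampling of Pitt's vertex-cover algorithm, as generalized by Koufogiannakis & Young (2013). Our lower bound applies the classical idea of assigning random variables to an amplifying network (Moore & Shannon, 1956; Valiant, 1984; Boppana, 1985). The new tool is Theorem 3.

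## 5 SCOPE AND CONCLUSION

The query statements assume known magnitudes, exact sharing and global diagnostic access. Each graph is fixed before $\delta$ tends to zero, so Theorem 2 compares leading constants. The numerical constants are not optimized. The lower bound rules out a better comparison with $\tau^*_\theta$, but it is not a hardness result for approximating $\tau_\theta$.

In this model, explaining an abstention can cost order $\sqrt n$ times more than justifying it, and never more than that without a quota. With a quota the factor can be linear. A planner should therefore specify whether its confidence level applies to the decision to stop or also to the edits it blames.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked or independently reviewed.

## A QUERY COSTS OF THE TWO CONTRACTS

Logarithms and entropies use base $e$ unless marked otherwise. In this appendix, implicit constants depend on the fixed instance. Let $N_j$ count the queries of label $j$.

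**Two standard facts.** First, let $\mathcal E$ be an event determined by the stopped transcript, with $\mathbb P_{\theta'}(\mathcal E)\le\delta$. Lemma 1 of Kaufmann et al. (2016) and the inequality $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$ give

$$\sum_{j:\theta_j\ne\theta'_j}\frac{\mathbb E_\theta N_j}{c_j}\ \ge\ \mathbb P_\theta(\mathcal E)\,\ell-\log2.\tag{5}$$

Second, a test at $(+A,-A')$ queries one label on fresh data until its log-likelihood ratio leaves $(-A',A)$. A negative label exits upward with probability at most $e^{-A}$ and has expected test length at most $c_jA'+O(1)$. The reflected statements hold for a positive label (Wald, 1945; Lorden, 1970).

*Lower bounds in Proposition 1.* Consider a bare policy and an eligible route $P$. Flipping the negative labels of $P$ gives a feasible instance. Apply (5) to the declaration of infeasibility:

$$\sum_{j\in U(P):\,\theta_j<0}\frac{\mathbb E_\theta N_j}{c_j}\ge L,\qquad L=(1-\delta)\ell-\log2.$$

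For small $\delta$ we have $L>0$. Setting $x_j=\mathbb E_\theta N_j/(c_jL)$ on negative labels is then feasible in (2). Hence $\mathbb E_\theta N\ge L\tau^*_\theta$.

For a witnessed policy, let $q_j$ be the probability of naming the negative label $j$. Naming $j$ is an error once its sign is flipped, so (5) gives $\mathbb E_\theta N_j\ge c_j(q_j\ell-\log2)$. A correct witness is returned with probability at least $1-\delta$, so $\sum_{j:\theta_j<0}c_jq_j\ge(1-\delta)\tau_\theta$. Summing over negative labels proves the claim. □

*Upper bounds in Proposition 1.* We use explore–verify (Karnin, 2016) with the epoch structure of Anonymous (2027). Put $\ell_0=\max\{2,\ell\}$, $B=\log(4p\ell_0)$ and $A_h=\log(2h^2/\delta)$. Epoch $h$ screens every label at $(+B,-B)$, obtaining signs $\hat\theta$.

If $\hat\theta$ has a positive eligible route, test its labels at $(+A_h,-B)$ and return it if all tests exit upward. Otherwise choose $x$ for $\hat\theta$: an optimizer of (2) under the bare contract, or the indicator of an optimizer of (1) under the witnessed contract. In both cases $x_j\le1$. Test each label with $x_j>0$ at $(+B,-x_jA_h)$, and abstain if all tests exit downward. Any contrary verdict starts a new epoch.

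Condition on the screens. A proposed route containing a negative label passes with probability at most $e^{-A_h}$. So does a proposed witness containing a positive label. If a positive eligible route $P$ exists, independence bounds the probability of a bare abstention by

$$\prod_{j\in U(P)}e^{-x_jA_h}\le e^{-A_h}.$$

The total error probability is therefore at most $\sum_he^{-A_h}<\delta$.

On every sign assignment, an epoch restarts with probability at most $2pe^{-B}=1/(2\ell_0)$ and has expected cost $O(A_h+B)$. The policy thus stops almost surely, and epochs after the first cost $O(1)$ in expectation. In the first epoch, screening costs $O(B)$. Verification after a wrong screen contributes $pe^{-B}\,O(A_1+B)=O(1)$. After correct screens on an infeasible instance, verification costs at most $A_1\sum_jc_jx_j+O(1)$. □

## B THE LENGTH–WIDTH INEQUALITY

### B.1 Entropy of a rarely rising increment

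**Lemma 5.** *Let $Y\le1$ be an integer-valued random variable with finite support. Suppose $\mathbb EY\ge0$ and $\mathbb P(Y=1)\le2^{-i}$, where $i\ge0$. Then*

$$H(Y)\le\tfrac32(i+2)\,2^{-i}.$$

*Proof.* Put $a=2^{-i}$. The positive part of $Y$ has mean at most $a$. Since $\mathbb EY\ge0$, so does the negative part. Hence $\mathbb P(Y\ne0)\le\mathbb E|Y|\le2a$.

Set $f(0)=1$ and $f(y)=a2^{-|y|}$ for the other integers $y\le1$. These weights sum to $1+3a/2$. Gibbs' inequality gives

$$H(Y)\le\log(1+3a/2)+\mathbb E\log\frac1{f(Y)}\le\frac{3a}2+2a\log\frac1a+2a\log2.$$

The last two terms sum to $2a(i+1)\log2$, and $2\log2<3/2$. □

### B.2 Information carried by a level cut

*Proof of Theorem 3.* Let $X_j$ indicate that label $j$ is closed. For an edge $e=(v,w)$, put

$$Y_e=d(w)-d(v),\qquad\pi_e=\mathbb P(Y_e=1).$$

Appending $e$ to an optimal path to $v$ shows that

$$Y_e\le X_{j(e)}.\tag{6}$$

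**Grouping the labels.** Fix $r$. For each label in $K_r$, choose one edge $e=(v,w)$ with that label and $\bar d(v)\le r<\bar d(w)$. This choice is deterministic. Every chosen edge satisfies

$$0<\bar d(w)-\bar d(v)=\mathbb EY_e\le\pi_e.\tag{7}$$

By (6), its label is closed with positive probability, so $\lambda_{j(e)}<\infty$.

For $i\ge0$, let $E_i$ consist of the chosen edges with $2^{-i-1}<\pi_e\le2^{-i}$. These sets partition the chosen edges. By (7), both endpoints of every edge in $E_i$ belong to

$$W_i(r)=\{v:|\bar d(v)-r|\le2^{-i}\}.$$

We bound the entropy of $\Phi_i=(Y_e)_{e\in E_i}$ from both sides.

**Lower bound on the entropy.** By (6), the event $Y_e=1$ forces $X_{j(e)}=1$, which has prior probability $e^{-\lambda_{j(e)}}$. Mutual information is the expected divergence of the posterior from the prior. Keeping only the term for $Y_e=1$ gives

$$I(Y_e;X_{j(e)})\ge\pi_e\lambda_{j(e)}.$$

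The edges of $E_i$ have distinct labels, so the coordinates of $X=(X_{j(e)})_{e\in E_i}$ are independent. Subadditivity of conditional entropy, followed by data processing, yields

$$\begin{aligned}
H(\Phi_i)&\ge H(X)-H(X\mid\Phi_i)\\
&\ge\sum_{e\in E_i}I(\Phi_i;X_{j(e)})\\
&\ge\sum_{e\in E_i}I(Y_e;X_{j(e)})\ \ge\ 2^{-i-1}\sum_{e\in E_i}\lambda_{j(e)}.
\end{aligned}\tag{8}$$

**Upper bound on the entropy.** Ignore directions and take a maximal forest in $E_i$. It has at most $|W_i(r)|$ edges. Every coordinate of $\Phi_i$ is a signed sum of increments along this forest, since differences of $d$ telescope. The forest increments therefore determine $\Phi_i$. Each satisfies the hypotheses of Lemma 5, by (6), (7) and the definition of $E_i$. Thus

$$H(\Phi_i)\le|W_i(r)|\cdot\tfrac32(i+2)\,2^{-i}.\tag{9}$$

**Summing the scales.** Combine (8) and (9), and sum over $i$:

$$\lambda(K_r)\le3\sum_{i\ge0}(i+2)\,|W_i(r)|.$$

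A given node belongs to $W_i(r)$ for an interval of thresholds of length $2^{1-i}$. Consequently

$$\int_0^\infty\lambda(K_r)\,dr\le6n\sum_{i\ge0}(i+2)2^{-i}=36n.$$

Finally, $\bar d(s)=0$, so $K_r$ meets every $s$–$t$ path whenever $0\le r<\bar d(t)$. Averaging over these thresholds proves the last assertion. □

## C ROUNDING AND MATCHING INSTANCES

We drop the subscript $\theta$ from now on.

### C.1 Upper bound without a quota

Replace any undirected edge by two opposite arcs with its label. Let $x$ optimize (2), and put

$$\xi=\frac1{12\sqrt n},\qquad D=\{j:x_j\ge\xi\}.$$

The labels of $D$ are negative, and $c(D)\le\tau^*/\xi=12\sqrt n\,\tau^*$. Delete their edges and all nodes that are then unreachable from $s$. If no terminal remains, $D$ is a blocking set.

Otherwise, open every positive label and open each negative label independently with probability $\min\{1,c_j/(2\tau^*)\}$. In the notation of Theorem 3, positive labels have $\lambda_j=\infty$ and negative labels have $\lambda_j\ge c_j/(2\tau^*)$. The set $R$ of open labels satisfies

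$$\mathbb E\,x(R)\le\sum_j\frac{c_jx_j}{2\tau^*}=\frac12.$$

Let $t$ be a remaining terminal and let $P$ attain $d(t)$. Every label on $P$ has $x_j<\xi$, so

$$1\le x(U(P))\le x(R)+\xi\,d(t).$$

Taking expectations gives $\bar d(t)\ge6\sqrt n$ for every remaining terminal. By (4), some $r\in[0,6\sqrt n)$ has $\lambda(K_r)\le6\sqrt n$. This set contains only negative labels, meets every remaining route, and has

$$c(K_r)\le2\tau^*\lambda(K_r)\le12\sqrt n\,\tau^*.$$

The blocking set $D\cup K_r$ proves $\tau\le24\sqrt n\,\tau^*$. At most $m+1$ nodes are reachable from $s$, so also $\tau\le24\sqrt{m+1}\,\tau^*$. □

### C.2 Upper bound with a quota

Form a graph whose nodes are the prefix classes defined in Section 3. There are at most $n\omega$ of them. If an edge $e$ extends a prefix $P$ and $Pe$ has an eligible continuation, join the class of $P$ to the class of $Pe$ by an edge labeled $j(e)$. This is well defined, because equivalent prefixes remain equivalent after appending $e$.

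Start at the class of the empty prefix. Call a class terminal if the empty continuation makes it eligible. Routes of the new graph correspond exactly to eligible routes of the original, with the same labels. Hence $\tau$ and $\tau^*$ are unchanged, and C.1 gives $\tau\le24\sqrt{n\omega}\,\tau^*$.

Every original route has fewer than $n$ labels. So $\{j:x_j\ge1/n\}$ is also a blocking set, and it costs at most $n\tau^*$. □

### C.3 Lower bounds

Let $G_1$ be one directed edge. For $k$ a power of two, build $G_{2k}$ from two parallel branches, each consisting of two copies of $G_k$ in series. The graph $G_k$ is simple and series–parallel, with $k^2$ edges and at most $k^2+1$ nodes. Ignoring directions creates no additional simple paths between its two ends.

**Lemma 6.** *The edges of $G_k$ can be labeled from a set of size $64k$ so that every route and every edge cut separating its ends has at least $k/2$ distinct labels.*

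*Proof.* A route of $G_{2k}$ chooses one branch and a route in each of its two copies. A minimal cut chooses, in each branch, one copy and a minimal cut of that copy. By induction, $G_k$ has $2^{k-1}$ routes and $4^{k-1}$ minimal cuts, each with exactly $k$ edges.

Label the edges independently and uniformly. Expose the labels of a fixed set of $k$ edges in order. Conditional on the past, each repeats an earlier label with probability at most $1/64$. Having fewer than $k/2$ distinct labels requires more than $k/2$ repeats. A union bound over their positions bounds this probability by $2^k64^{-k/2}=4^{-k}$.

Some route or minimal cut therefore fails with probability at most $(2^{k-1}+4^{k-1})4^{-k}\le1/2$. Every cut contains a minimal one, so a suitable labeling exists. □

*Lower bound for $u=0$.* Make all labels in Lemma 6 negative, with unit cost. The vector $x_j=2/k$ is feasible in (2), so $\tau^*\le128$. The edges of a blocking set contain a cut, so $\tau\ge k/2$. The ratio is at least $k/256=\sqrt m/256$, with $n\le k^2+1$. □

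*Lower bound in (3).* Put $q=\min\{\omega,\lfloor n/2\rfloor\}$. Let $k$ be the largest power of two with $2qk^2\le n$. Join $2q-1$ blocks in series. Each block is a labeled copy of $G_k$ in parallel with one bypass edge. Different copies use disjoint negative labels, bypass labels are positive, and all costs are one. The graph has at most $(2q-1)k^2+1\le n$ nodes.

Give each bypass gain $1$ and every other edge gain $2/k$. Crossing a copy then gains $2$. With quota $u=3q-1$, a route is eligible exactly when it crosses at least $q$ copies. The instance is infeasible.

We check the quota width. After $i$ blocks, the class of a prefix is determined by the number $z$ of copies it still needs. If it has an eligible continuation, then

$$\max\{0,q-i\}\le z\le\min\{q,\,2q-1-i\}.$$

This range has at most $q$ values. Inside a copy, the class is determined by the value of $z$ at the block's entry. The quota width is thus at most $q\le\omega$.

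Every eligible route has at least $qk/2$ distinct negative labels. Giving each negative label weight $2/(qk)$ shows that

$$\tau^*\le(2q-1)\cdot64k\cdot\frac{2}{qk}\le256.$$

A blocking set of negative labels must disconnect at least $q$ copies, since otherwise $q$ copies remain passable. Hence $\tau\ge qk/2$.

Maximality of $k$ gives $8qk^2>n$, and $q\ge\min\{\omega,n\}/3$. Therefore

$$\frac{\tau}{\tau^*}\ge\frac{qk}{512}\ge\frac1{512}\sqrt{\frac{n\min\{\omega,n\}}{24}}\ge\frac{\min\{n,\sqrt{n\omega}\}}{2560}.$$

This completes the proof of Theorem 2. □

## D ANALYSIS OF OPEN–SWEEP

Every recorded set is a blocking set of negative labels by construction. A round uses polynomially many shortest-path computations with edge lengths zero and one, and examines at most $n$ level sets.

**Lemma 7.** *If $2\tau^*\le F<4\tau^*$, then with probability at least $5/8$, Open–Sweep records a set of cost at most $140\sqrt n\,\tau^*$.*

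*Proof.* The initial set $D$ costs at most $p\eta=F<4\tau^*$. For the analysis, remove the limit on the number of rounds. Call a round *long* if, after Step 1, every remaining terminal has $\bar d(t)\ge4\sqrt n$. This includes the case with no remaining terminal. Let $S$ count the rounds before the first long round.

**Reaching a long round.** Fix an optimizer $x$ of (2), and put $\Psi=\sum_{j\notin D}c_jx_j$. This quantity stays in $[0,\tau^*]$. Condition on the history before a round that is not long. Let $R$ and $P$ be the open set and route in Step 4. The expected decrease of $\Psi$ is

$$\eta\,\mathbb E\,x(U(P)\setminus R)\ \ge\ \eta\big(1-\mathbb E\,x(R)\big)\ \ge\ \eta(1-\tau^*/F)\ \ge\ \eta/2.$$

Summing over rounds gives $\mathbb ES\le2\tau^*/\eta\le p$. The expected cost added in such a round is

$$\eta\,\mathbb E|U(P)\setminus R|\ \le\ \eta\,\mathbb E\min_td(t)\ \le\ \eta\min_t\bar d(t)\ <\ 4\eta\sqrt n,$$

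where the minima range over remaining terminals. The first $S$ rounds therefore add expected cost at most $8\sqrt n\,\tau^*$. By Markov's inequality, each of the following has probability at most $1/8$: that $S\ge8p$, and that the added cost exceeds $64\sqrt n\,\tau^*$.

**Cutting in that round.** If no terminal remains in the first long round, $D$ is recorded. Otherwise, distances lie in $[0,n]$. Hoeffding's inequality and a union bound over nodes give

$$\mathbb P\Big(\max_v|\hat d(v)-\bar d(v)|>n^{-1/2}\Big)\le2n(16n)^{-2}\le\frac18.$$

Suppose the estimates have this accuracy. Call $r\in[0,4\sqrt n)$ *stable* if it is more than $n^{-1/2}$ from every $\bar d(v)$. At a stable threshold, $\hat d$ and $\bar d$ have the same level set. This set contains $s$ and no terminal, and by Theorem 3 no positive edge leaves it. So Step 3 records $D\cup K_r$.

Stable thresholds have total length at least $4\sqrt n-2\sqrt n=2\sqrt n$. By (4), one of them has $\lambda(K_r)\le18\sqrt n$. Since $\lambda_j\ge c_j/F$, it has $c(K_r)\le72\sqrt n\,\tau^*$.

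Outside the three exceptional events, this round occurs within the limit of $8p$. It records a set of cost at most $(4+64\sqrt n+72\sqrt n)\tau^*\le140\sqrt n\,\tau^*$. □

*Proof of Theorem 4.* Let $b$ be the least number such that the negative labels of cost at most $b$ form a blocking set. Reachability tests find $b$, and this set is the fallback. It costs at most $pb$. By minimality, some route has no negative label cheaper than $b$, and its constraint in (2) gives $\tau^*\ge b$. Thus

$$b\le\tau^*\le pb.$$

One of the guesses $F=2^ib$, for $1\le i\le1+\lceil\log_2p\rceil$, satisfies the hypothesis of Lemma 7. Run every guess independently $1+\lceil\log_2p\rceil$ times. Return the cheapest set among the recorded sets and the fallback.

With probability at least $1-1/p$, the result costs at most $140\sqrt n\,\tau^*$. It always costs at most $p\tau^*$. Its expected cost is therefore at most $141\sqrt n\,\tau^*$. Minimum Label $s$–$t$ Cut is the case with one terminal and all labels negative, and its optimum is $\tau\ge\tau^*$. □

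## E COMPARISON WITH NEARBY RESULTS

| Closest work | Its result | Relation to this paper |
|---|---|---|
| Anonymous (2027) | Witnessed abstention at cost $O(\ell)$, using an inclusion-minimal blocking set. | We determine the worst-case price of that contract and find a witness with a guaranteed cost. |
| Zhang & Tang (2019) | Gap $\Omega(m^{1/3-\epsilon})$ for (2), with unit costs, no quota and all labels negative. | The gap is $\Theta(\sqrt m)$ and $\Theta(\sqrt n)$. |
| Zhang et al. (2011); Zhang (2020) | Ratio $O(\sqrt m)$; weighted ratio $O(n^{2/3})$. | Our ratio is $O(\sqrt n)$ with weights and parallel edges. Our algorithm is randomized. |
| Tang & Zhang (2012) | Unweighted ratio $O(\min\{(m/\tau)^{1/2},\,n^{2/3}/\tau^{1/3}\})$. | We improve the worst case over $\tau$. Their bound remains stronger when the optimum is sufficiently large. |
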